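# Small noise rates in binary regression: two moments for logistic regression, one for convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ labels $y=\mathrm{sign}(x^T\beta^*+\sigma\epsilon)$, where $x$ is standard Gaussian in $\mathbb R^p$ and $\epsilon$ is independent of $x$. For Gaussian $\epsilon$, Kuchelmeister and van de Geer showed that logistic regression constrained to a ball estimates the unit vector $\beta^*$ at the rate $\sqrt{\sigma p/n}+p/n$, up to logarithms. We determine exactly which noise distributions permit this rate, for small $\sigma$ and $C\log n\le p\le n/C$.

Logistic regression, with the best radius, attains it if and only if $\mathbb E\epsilon^2<\infty$. Changing the loss gains exactly one moment. A linear program attains the rate if $\mathbb E|\epsilon|<\infty$. Otherwise no non-degenerate minimizer of a convex margin loss with a radial penalty does, even if the loss is chosen with knowledge of the data and of $\beta^*$. A non-convex procedure that knows the median noise size needs no moments. These statements follow from finite sample bounds, which for logistic regression are two-sided for every noise distribution.

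## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,I_p),\qquad y=\mathrm{sign}(x^T\beta^*+e).$$
The direction $\beta^*\in S^{p-1}$ is unknown. The noise $e$ is independent of $x$, and need not be centered or symmetric. Our main case is $e=\sigma\epsilon$, with a fixed real random variable $\epsilon$ and a small $\sigma>0$. We also allow infinite values: if $e$ equals $+\infty$ and $-\infty$ with probability $\eta$ each, and $0$ otherwise, then labels are flipped at random at rate $\eta$.

Write $z_i:=y_ix_i$. Logistic regression with radius $M$ is
$$\hat\gamma:=\arg\min_{\|\gamma\|\le M}\sum_{i=1}^n\log(1+\exp(-z_i^T\gamma)),\qquad \hat\tau:=\|\hat\gamma\|,\qquad\hat\beta:=\hat\gamma/\hat\tau .\tag{1}$$
For standard Gaussian $\epsilon$ and large $M$, Kuchelmeister and van de Geer [13] bound $\|\hat\beta-\beta^*\|$ by a multiple of
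$$\sqrt{\sigma p/n}+p/n,\tag{2}$$
with $p\log n$ in place of $p$. We call (2) the *probit rate*.

The logistic loss is already misspecified in their model. Moreover, with Gaussian covariates, a wrong link does not bias the direction of a convex loss minimizer [14]. One might therefore expect (2) for any noise distribution. We prove lower bounds that show where this fails, and how much another loss can repair.

### 1.1 Three noise levels

Define
$$\sigma_0:=\text{the smallest median of }|e|,\qquad\sigma_1:=\mathbb E\min(|e|,1),\qquad\sigma_2:=\big(\mathbb E\min(e^2,1)\big)^{1/2}.$$
For Gaussian noise, all three are of order $\sigma$. Under heavy tails they separate, and each governs a different kind of estimator.

*Logistic regression responds to $\sigma_2$.* In [13], the loss is split into a bounded term $\log(1+\exp(-|z^T\gamma|))$ and an unbounded term $(z^T\gamma)_-$. At $\gamma=\tau\beta^*$ with $\tau\geq1$, their expectations are of order $1/\tau$ and $\tau\sigma_2^2$. The best length is thus about $1/\sigma_2$. A few wrong labels far from the boundary shorten the estimator, and a short estimator has an inaccurate direction.

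*Convex losses respond to $\sigma_1$*, which is the order of the probability of a wrong label. A convex loss must weight a badly misclassified point at least as much as a point on the boundary.

*A general estimator can discount distant points*, and then $\sigma_0$ suffices.

### 1.2 Related results

For logistic noise, Hsu and Mazumdar [11] prove minimax lower bounds corresponding to (2). The noiseless lower bound is due to Long [15]. Chardon, Lerasle and Mourtada [5] obtain the upper bound without logarithms for logistic noise and $n\gtrsim p/\sigma$. Chen and Mazumdar [6] find the minimax rate for the length in that regime.

The closest finite sample result for other noise is [5, Theorem 4]. Let $B$ be the length of the population minimizer, assumed large. For $n\gtrsim\log^4(B)(Bp+B^2t)$, it bounds the excess logistic risk by a multiple of $\log^4(B)(p+Bt)/n$ with probability $1-\exp(-t)$. That theorem covers more general designs and labels than ours, and is optimal up to logarithms in the worst case. Theorem 2.1.1 instead determines the direction error up to constants, for each noise distribution and whether or not the data are separable.

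Several limitations of convex losses are known. Long and Servedio [16] construct covariates on which random flips defeat convex potentials. Taheri, Pedarsani and Thrampoulidis [18] give a lower bound for convex losses in Gaussian binary models. It concerns a fixed loss and link as $n/p$ converges, and is expressed through ordinary Fisher information. In linear regression, Compton and Schramm [7] prove a barrier to exact recovery by convex losses. Feng, Kao, Xu and Samworth [8] identify the best convex loss in fixed dimension, by optimizing over monotone score functions. There, convexity costs only a constant factor under Cauchy noise, whereas here the factor is unbounded as $\sigma\to0$. We share their focus on monotone scores. Our lower bound is non-asymptotic and holds for all losses on a single event.

The estimators that complement our lower bounds use known ideas. The linear program is a version of the sum-of-deviations discriminant with Glover's normalization [9]. Its Lagrangian is a leaky perceptron loss, as used against random flips by Bylander [3]. Matsumoto and Mazumdar [17] obtain related upper bounds for normalized subgradient steps on the perceptron loss, with logarithmic factors and conditions on the link. Our non-convex procedure adapts margin-based localization [2, 20].

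### 1.3 Outline

Section 2 states the results. Section 3 describes the geometry of the problem, and Section 4 collects concentration inequalities. Section 5 contains the central argument for the lower bounds. The main theorems are proved in Section 6.

### 1.4 Notation

- $\mu:=p/n$, $t_+:=\max(t,0)$ and $t_-:=\max(-t,0)$. The Euclidean norm is $\|\cdot\|$.
- $G(t):=\mathbb P(|e|\ge t)$, and $\phi$ is the standard Gaussian density.
- $\bar\sigma^2:=n^{-1}\sum_i(z_i^T\beta^*)_-$ is the average of the unbounded term at $\beta^*$.
- $\mathcal M:=\{\theta\in\mathbb R^n:\theta_1\ge\dots\ge\theta_n\}$, and $\psi^\downarrow\in\mathcal M$ is the sorted version of $\psi\in\mathbb R^n$.
- $\omega(T):=\mathbb E\sup_{\psi\in T}\langle\psi,g\rangle$, with $g\sim\mathcal N(0,I_n)$, is the Gaussian width of $T$.
- $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute, unless stated otherwise.
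- *With high probability* means with probability at least $1-\exp(-cp)$.

## 2 Main results

The finite sample results assume, for a sufficiently large absolute constant $C_0$, that
$$C_0\log n\le p\le n/C_0,\qquad\sigma_1\le1/C_0.\tag{A}$$

### 2.1 Logistic regression

#### Statement of the result

**Theorem 2.1.1.** *Assume (A). With high probability, simultaneously for all $M\ge C_0$,*
$$\|\hat\beta-\beta^*\|\asymp\sqrt{\Big(\bar\sigma+\frac1M\Big)\frac pn}+\frac pn,\qquad\quad\frac1{\hat\tau}+\frac pn\asymp\bar\sigma+\frac1M+\frac pn .$$
*On the same event, $\|\hat\beta-\beta^*\|\gtrsim\sqrt{p/n}$ for all $0<M<C_0$.*

The quantity $\bar\sigma$ is the sample counterpart of $\sigma_2$. We show in Section 3.1 that
$$\mathbb P(\bar\sigma\le2\sigma_2)\ge\frac34,\qquad\mathbb P\Big(\frac{\sigma_2}5\le\bar\sigma\le2\sigma_2\Big)\ge1-\frac{400}{n\sigma_2^2}.\tag{3}$$
For $M\ge C_0$, the theorem also shows that the error is of order $\sqrt{p/(n\hat\tau)}+p/n$, which can be computed from the fit.

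#### Idea of the proof

We locate $\hat\tau$ by balancing the bounded and unbounded terms. Comparing $\hat\gamma$ with $\hat\tau\beta^*$, as in [13], then gives the upper bound. The lower bound follows from Theorem 2.2.1(i) below, because about $n/\hat\tau$ observations receive a weight of order one.

### 2.2 Convex losses

#### Statement of the results

**Definition 2.2.1.** A vector $\beta\in S^{p-1}$ is a *monotone direction*, with weights $\psi\in\mathbb R^n\setminus\{0\}$, if $\sum_i\psi_iz_i$ is a real multiple of $\beta$ (possibly zero) and
$$(\psi_i-\psi_j)(z_i^T\beta-z_j^T\beta)\le0\quad\text{for all }i,j.$$
The random set of all monotone directions is denoted by $\mathcal D$.

To see what $\mathcal D$ contains, let $\ell:\mathbb R\to\mathbb R$ be convex and let $\mathrm{pen}:[0,\infty)\to(-\infty,\infty]$ be arbitrary. Suppose that $\gamma\neq0$ minimizes, with a finite value,
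$$\sum_{i=1}^n\ell(z_i^T\gamma)+\mathrm{pen}(\|\gamma\|).\tag{4}$$
Call $\gamma$ *degenerate* if every $z_i^T\gamma$ is a global minimizer of $\ell$. Such cases must be excluded from a lower bound, since $\beta^*$ itself minimizes a constant loss. By Lemma 3.2.1, the direction of every non-degenerate minimizer lies in $\mathcal D$. This covers the logistic, probit, hinge, exponential and squared losses, with any ridge penalty or ball constraint.

**Theorem 2.2.1.** *Assume (A).*

*(i) With high probability, every $\beta\in\mathcal D$ with weights $\psi$ satisfies*
$$\|\beta-\beta^*\|\gtrsim\frac{\sqrt p}{n}\,\frac{\|\psi\|}{\|\psi\|_\infty}+\frac pn .$$

*(ii) Suppose that $\varsigma\in(0,1]$ and $q\ge0$ satisfy*
$$G(t)\le q+\frac1\varsigma\int_t^{t+1}G(u)\,du\quad\text{for all }t\ge0.\tag{5}$$
*Then, with high probability and with the convention $1/0=\infty$,*
$$\inf_{\beta\in\mathcal D}\|\beta-\beta^*\|\gtrsim\min\Big\{\sqrt{\frac{\varsigma p}n},\ \frac p{qn}\Big\}.$$

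For an upper bound we keep only the unbounded term, and fix the scale by a linear constraint:
$$\text{minimize }\ \sum_{i=1}^n(z_i^T\gamma)_-\quad\text{subject to}\quad\frac1n\sum_{i=1}^nz_i^T\gamma=1.\tag{6}$$
This is a linear program without tuning parameters.

**Theorem 2.2.2.** *Assume (A). With high probability, the direction $\tilde\beta$ of every solution of (6) satisfies*
$$\|\tilde\beta-\beta^*\|\lesssim\sqrt{\sigma_1p/n}+p/n .$$

Suppose that $G(t+u)\ge c_*G(t)G(u)$ for some $c_*>0$ and all $t,u\ge0$. This holds for Student noise and for random flips. Then (5) holds with $q=0$ and $\varsigma=c_*\sigma_1$, provided $\sigma_1>0$. So the two theorems match, up to a factor depending on $c_*$. We do not claim that they match for every noise distribution.

**Remark 2.2.1.** The condition $p\gtrsim\log n$ cannot be dropped from Theorem 2.2.1. If $2\le p\le\frac12\log n$, then $\beta^*\in\mathcal D$ with probability tending to one. See Section 4.1.

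#### Idea of the proof

Let $W$ contain the components of the $z_i$ orthogonal to $\beta^*$. If a monotone direction is close to $\beta^*$, its weights lie almost in the kernel of $W^T$. By the rearrangement inequality, they are also almost monotone in the true margins $z_i^T\beta^*$, which are independent of $W$. We show that the almost monotone vectors form a set of small Gaussian width. Gordon's theorem then keeps this set away from the kernel.

### 2.3 Moment conditions

Without convexity, the median noise size is enough.

**Proposition 2.3.1.** *Assume (A). There is an estimator $\check\beta$, computed from the data and $\sigma_0$ in $O(np)$ operations, such that $\|\check\beta-\beta^*\|\lesssim\sqrt{\sigma_0p/n}+p/n$ with high probability.*

Now fix the distribution of a real random variable $\epsilon$, and let $e=\sigma\epsilon$. A rule *attains the probit rate* if there is a $K$, depending only on this distribution, with the following property. Whenever $\sigma\le1/K$ and $K\log n\le p\le n/K$, its error is at most $K(\sqrt{\sigma p/n}+p/n)$ with probability at least $1/2$, for every $\beta^*$.

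**Theorem 2.3.1.**

*(a) If $\mathbb E\epsilon^2<\infty$, logistic regression with any $M\ge n/p$ attains the probit rate. Otherwise no rule for choosing $M$ attains it.*

*(b) If $\mathbb E|\epsilon|<\infty$, the program (6) attains the probit rate, and its direction can be selected in $\mathcal D$. Otherwise no rule with values in $\mathcal D$ attains it.*

*(c) The estimator $\check\beta$ attains the probit rate for every distribution of $\epsilon$.*

*The negative statements include rules that depend on the data, the noise distribution and $\beta^*$.*

### 2.4 Consequences for Student noise and random flips

Let $\epsilon$ be Student with $\nu$ degrees of freedom, so that $G(t)\asymp(1+t/\sigma)^{-\nu}$. The table gives the level $s$ for which the error is of order $\sqrt{sp/n}+p/n$ under (A). Constants may depend on $\nu$. The first row uses (3) and assumes that $n\sigma_2^2$ is large. The first two rows are two-sided, and the last is an upper bound.

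| | $\nu>2$ | $1<\nu<2$ | $\nu=1$ | $\nu<1$ | flips at rate $\eta$ |
|---|---|---|---|---|---|
| Logistic regression, best $M$ | $\sigma$ | $\sigma^{\nu/2}$ | $\sqrt\sigma$ | $\sigma^{\nu/2}$ | $\sqrt\eta$ |
| Best element of $\mathcal D$ | $\sigma$ | $\sigma$ | $\sigma\log(1/\sigma)$ | $\sigma^\nu$ | $\eta$ |
| $\check\beta$ | $\sigma$ | $\sigma$ | $\sigma$ | $\sigma$ | $0$ |

More data can even make optimally tuned logistic regression polynomially worse. Take Cauchy noise, $\sigma\to0$ and $p=\lceil\log^2(1/\sigma)\rceil$. The following holds with probability tending to one. For $n=\lceil\sigma^{-0.9}\rceil$ no label is wrong, and the best radius gives an error of $\sigma^{0.9+o(1)}$. For the larger sample size $n=\lceil\sigma^{-1.1}\rceil$, every radius gives an error of at least $c\sigma^{0.8}$.

## 3 Geometry & monotone weights

### 3.1 The distribution of the margins

By rotation, let $\beta^*$ be the first coordinate vector. As in Candès and Sur [4], we split $z_i=(v_i,w_i)\in\mathbb R\times\mathbb R^{p-1}$. Let $V:=yx^T\beta^*$ be a generic margin, with distribution function $F$.

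**Lemma 3.1.1.** *The $w_i$ are standard Gaussian and independent of the $v_i$. The density of $V$ is given, for $t>0$, by*
$$f(-t)=\phi(t)G(t),\qquad f(t)=\phi(t)(2-G(t)).$$
*In particular $f\le1$. Moreover, $F(0)\le\sigma_1$, $\ \sigma_2^2/10\le\mathbb EV_-\le\sigma_2^2$, and $\mathbb EV_-^2\le\sigma_2^2$.*

*Proof.* The last $p-1$ coordinates of $x$ are symmetric and independent of $(x^T\beta^*,y)$. This gives the first claim.

Condition on $e$ and on $|x^T\beta^*|=t$. If $|e|<t$, then $V=t$. If $|e|>t$, then $V=\pm t$ with equal probability. This gives the density.

For the remaining bounds, split $\int_0^\infty t^k\phi(t)G(t)\,dt$ at $t=1$. Then use $\sigma_1=\int_0^1G$, $\ \sigma_2^2=2\int_0^1tG(t)\,dt$, and $G(1)\le\sigma_2^2\le\sigma_1$. ∎

Markov's and Chebyshev's inequalities now give (3).

From here on, except in Section 6.4, we order the observations so that $v_1<\dots<v_n$. The matrix $W$ with rows $w_i^T$ still has independent standard Gaussian entries, and is independent of $v=(v_i)_{i\le n}$.

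If $\beta$ is the direction of a vector $(1,h)$, then $\|\beta-\beta^*\|\le\|h\|$. Conversely, every $\beta\in S^{p-1}$ with $\|\beta-\beta^*\|\le1$ has this form, with $\|h\|\le2\|\beta-\beta^*\|$.

### 3.2 Convex programs give monotone directions

**Lemma 3.2.1.** *The direction of every non-degenerate minimizer $\gamma\ne0$ of (4) lies in $\mathcal D$, with weights satisfying $-\psi_i\in\partial\ell(z_i^T\gamma)$. Almost surely, (6) has a solution whose direction lies in $\mathcal D$.*

*Proof.* Suppose that $\gamma$ minimizes a finite convex function over a sphere centered at zero. Its directional derivatives along the tangent hyperplane are then non-negative. So $\gamma$ is also a minimizer over that hyperplane, and some subgradient is a multiple of $\gamma$.

Apply this to $\sum_i\ell(z_i^T\gamma)$. Its subgradients are the vectors $-\sum_i\psi_iz_i$ with $-\psi_i\in\partial\ell(z_i^T\gamma)$. The weights are ordered as required because $\partial\ell$ is monotone. They all vanish only if $\gamma$ is degenerate.

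Almost surely, (6) is feasible and the $z_i$ span $\mathbb R^p$. Suppose that its optimal value is positive. The Lagrange conditions give $\sum_i(\psi_i+\lambda)z_i=0$, where $\psi_i\in[0,1]$ equals $1$ at negative margins and $0$ at positive margins. Both signs occur, so the weights $\psi_i+\lambda$ are not all zero.

If the optimal value is zero, let $\beta$ maximize $\min_iz_i^T\beta$ over $S^{p-1}$. A positive multiple of $\beta$ solves (6). By the first paragraph, some convex combination of the $z_i$ with smallest margin is a multiple of $\beta$. Hence $\beta\in\mathcal D$. ∎

## 4 Concentration for margins and covariates

### 4.1 Tools

We use four known results.

**(T1)** (Gordon [10], with Gaussian concentration.) Let $T\subset S^{n-1}$ be fixed and closed, and let $t>0$. Each of the following fails with probability at most $\exp(-t^2/2)$:
$$\max_{\psi\in T}\|W^T\psi\|\le\sqrt p+\omega(T)+t,\qquad\min_{\psi\in T}\|W^T\psi\|\ge\sqrt{p-2}-\omega(T)-t.$$

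**(T2)** The cone $\mathcal M$ has statistical dimension $H_n=\sum_{k\le n}1/k$. Hence $\omega(\mathcal M\cap S^{n-1})^2\le1+\log n$ [1].

**(T3)** If $X:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $\mathbb E\sup_{\theta\in T}\langle\theta,X(g)-\mathbb EX(g)\rangle\le C\omega(T)$. This is Talagrand's comparison inequality [19, Corollary 8.6.3], since the increments are sub-Gaussian by Gaussian concentration.

**(T4)** For $m$ i.i.d. points in $\mathbb R^{p-1}$, with probability at least $1-\exp(-p)$, the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{p/m}$. This follows from [19, Theorem 8.3.23] and the bounded differences inequality.

We can now justify Remark 2.2.1. The kernel of $W^T$ is a uniformly distributed subspace of codimension $p-1$. If $p-1\le H_n/2$, the approximate kinematic formula [1, Theorem 7.1] shows that it contains some $\psi\in\mathcal M\setminus\{0\}$ with probability at least $1-4\exp(-cH_n)$. These weights make $\beta^*$ a monotone direction.

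### 4.2 A good event

Let $\alpha\in(0,1]$ be a small absolute constant, to be fixed in Section 6.1. The constant $C_0$ is chosen last. The constants in the inequalities below and in Section 5 depend on neither.

**Lemma 4.2.1.** *Under (A), with high probability, the following event $\mathcal E$ occurs.*

*(E1) For all intervals $I$: $\ \frac n2\mathbb P(V\in I)-\alpha p\le\#\{i:v_i\in I\}\le2n\mathbb P(V\in I)+\alpha p$.*

*(E2) $\|v\|^2\le2n$ and $\sum_i|v_i|\ge n/2$.*

*(E3) For all $\theta\in\mathcal M$: $\ \|W^T\theta\|\le2\sqrt p\,\|\theta\|$.*

*(E4) For all $\delta\in[C_1\mu,1]$ and $h\in\mathbb R^{p-1}$, at least $c_1n\delta$ indices satisfy both $\delta/4\le v_i\le\delta/2$ and $w_i^Th\le-\|h\|$.*

*Here $c_1$ and $C_1$ are absolute constants.*

*Proof.* A binomial variable with mean $m$ leaves $[m/2-t,\,2m+t]$ with probability at most $2\exp(-ct)$, by Bernstein's inequality. Apply this with $t=\alpha p/2$ to the at most $(n+1)^2$ intervals whose endpoints are quantiles of $V$ at levels $j/n$. Any interval lies between two of these, whose probabilities are within $2/n$ of its own. This proves (E1).

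The $|v_i|$ are, up to ordering, absolute values of independent standard Gaussians, which gives (E2). Statement (E3) follows from (T1) and (T2).

For (E4), apply (T4) to the $w_i$ in every block of consecutive indices. Since $\mathbb P(g_1\le-1)>0.15$, each block of length at least $Cp$ has, for every $h$, a fraction at least $1/10$ of indices with $w_i^Th\le-\|h\|$. The interval $[\delta/4,\delta/2]$ has probability at least $\delta/12$. By (E1), it contains a block of at least $n\delta/30\ge Cp$ margins if $C_1$ is large.

The polynomial factors from the union bounds are absorbed because $p\ge C_0\log n$. ∎

We record two consequences on $\mathcal E$. By (E1) and $f\le1$, for all $t\in\mathbb R$ and $\delta>0$,
$$\sum_i\exp\Big(-\frac{|v_i-t|}\delta\Big)=\int_0^\infty\exp(-u)\,\#\{i:|v_i-t|\le u\delta\}\,du\le4n\delta+\alpha p.\tag{7}$$
Next, the number $N_-:=\#\{i:v_i<0\}$ of wrong labels satisfies
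$$N_-\le2n\sigma_1+p,\qquad N_-\le3n\bar\sigma+p,\qquad\bar\sigma^2\le\sqrt{2N_-/n}.\tag{8}$$
The first bound follows from (E1). For the second, at most $2n\bar\sigma+p$ margins lie in $[-\bar\sigma,0)$, and at most $n\bar\sigma$ lie below $-\bar\sigma$. The third follows from Cauchy–Schwarz and (E2). In particular, $\bar\sigma\le(6/C_0)^{1/4}$ is as small as we need.

## 5 The width of almost monotone weights

### 5.1 A criterion for a lower bound

Fix $v$ and $\delta>0$. For a closed set $\mathcal K\subset\mathcal M\cap S^{n-1}$, define
$$X(g):=(g-v/\delta)^\downarrow+v/\delta,\qquad\rho(\mathcal K,\delta):=\sup_{\theta\in\mathcal K}\langle\theta,\mathbb E_gX(g)\rangle.$$
Since $-v$ is already sorted, $\delta X(g)$ is the displacement of its order statistics under the perturbation $\delta g$. Linear functionals of sorted residuals go back to Jaeckel [12].

**Lemma 5.1.1.** *Assume (A), and fix $\mathcal K$ and $0<\delta\le\sqrt\mu$. Outside an event of probability at most $\exp(-p/200)$, the following holds. If $\mathcal E$ occurs and $\rho(\mathcal K,\delta)\le\sqrt p/10$, then every $\beta\in\mathcal D$ whose weights satisfy $\psi^\downarrow/\|\psi\|\in\mathcal K$ has $\|\beta-\beta^*\|>\delta/60$.*

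*Proof.* Condition on a value of $v$ with $\rho(\mathcal K,\delta)\le\sqrt p/10$, and set
$$T:=\{\psi\in S^{n-1}:\ \psi^\downarrow\in\mathcal K,\ \ \langle\psi-\psi^\downarrow,v\rangle\le\delta\sqrt p/10\}.$$
For $\psi\in T$, the rearrangement inequality gives
$$\langle\psi,g\rangle=\langle\psi,g-v/\delta\rangle+\langle\psi,v/\delta\rangle\le\langle\psi^\downarrow,X(g)\rangle+\sqrt p/10.$$
Sorting is 1-Lipschitz, and hence so is $X$. By (T2), (T3) and (A),
$$\omega(T)\le\rho(\mathcal K,\delta)+C\sqrt{1+\log n}+\sqrt p/10\le0.3\sqrt p.$$
The set $T$ does not depend on $W$. So by (T1), except with probability $\exp(-p/200)$,
$$\min_{\psi\in T}\|W^T\psi\|\ge\sqrt{p-2}-0.4\sqrt p>\sqrt p/2.\tag{9}$$

Now suppose that $\mathcal E$ and (9) hold. Assume for contradiction that $\beta\in\mathcal D$ has unit weights with $\psi^\downarrow\in\mathcal K$, and that $\|\beta-\beta^*\|\le\delta/60$. Then $\beta$ is the direction of some $(1,h)$ with $\|h\|\le\delta/30$. As $\sum_i\psi_iz_i$ is a multiple of $(1,h)$, we have $W^T\psi=\langle\psi,v\rangle h$. By (E2),
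$$\|W^T\psi\|\le\sqrt{2n}\,\delta/30\le\sqrt p/20.\tag{10}$$

The vectors $\psi$ and $v+Wh$ are oppositely ordered. Among all its permutations, $\psi$ therefore has the smallest inner product with $v+Wh$. Comparing it with $\psi^\downarrow$ and using (E3) and (10), we get
$$\langle\psi-\psi^\downarrow,v\rangle\le\langle W^T\psi^\downarrow-W^T\psi,h\rangle\le3\sqrt p\,\|h\|\le\delta\sqrt p/10.$$
So $\psi\in T$, and (10) contradicts (9). ∎

### 5.2 The displacement of order statistics

We bound $\rho$ through the local counts
$$L_k:=\sum_i\exp(-|v_i-v_k|/\delta).$$
For $k\in[0,n]$ and $N>0$, write $k':=\min(k,n-k)$ and $J_N(k):=\min\{1,(k'/N)^{3/4}\}$.

**Lemma 5.2.1.** *Let $\theta\in\mathcal M\cap S^{n-1}$. For every $N>0$,*
$$\sum_{k=1}^{n-1}(\theta_k-\theta_{k+1})J_N(k)\le\frac3{2\sqrt N}.\tag{11}$$
*If $L_k\le A+B_k$ for all $k$, where $A>0$ and $B_k\ge0$, then*
$$\langle\theta,\mathbb E_gX(g)\rangle\le C\Big(\sqrt A+\sum_{k=1}^{n-1}(\theta_k-\theta_{k+1})B_k\Big).\tag{12}$$

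*Proof.* Since $J_N(0)=J_N(n)=0$, the sum in (11) equals $\sum_{k=1}^n\theta_k(J_N(k)-J_N(k-1))$. By Cauchy–Schwarz, its square is at most
$$\int_0^n\Big(\frac{dJ_N}{du}\Big)^2du\le2\int_0^N\frac9{16}N^{-3/2}u^{-1/2}\,du=\frac9{4N}.$$

For (12), start from
$$\sum_{i\le k}X_i(g)=\max_{|S|=k}\sum_{i\in S}(g_i-v_i/\delta)+\sum_{i\le k}v_i/\delta.$$
A set $S$ of size $k$ arises from $\{1,\dots,k\}$ by removing a set $S_1$ and adding a set $S_2$, where $|S_1|=|S_2|\le k'$. Because the sizes agree,
$$\sum_{S_2}v_i-\sum_{S_1}v_i=\sum_{S_1\cup S_2}|v_i-v_k|.$$
Put $Y_i:=(|g_i|-|v_i-v_k|/\delta)_+$. It follows that
$$\sum_{i\le k}X_i(g)-\sum_{i\le k}g_i\le\max_{|S|\le2k'}\sum_{i\in S}Y_i\le\min\Big\{\sum_iY_i,\ (2k')^{3/4}\Big(\sum_iY_i^4\Big)^{1/4}\Big\}.$$

Since $t_+^j\le j!\exp(t)$, both $\mathbb EY_i$ and $\mathbb EY_i^4$ are at most $C\exp(-|v_i-v_k|/\delta)$. By Jensen's inequality,
$$\Sigma_k:=\sum_{i\le k}\mathbb E_gX_i(g)\le C\min\{L_k,\ (k')^{3/4}L_k^{1/4}\}\le C\big(AJ_A(k)+B_k\big).$$
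The last step uses that $L\mapsto\min\{L,(k')^{3/4}L^{1/4}\}$ is increasing and 1-Lipschitz.

Finally, $\Sigma_n=0$, so $\langle\theta,\mathbb E_gX\rangle=\sum_{k<n}(\theta_k-\theta_{k+1})\Sigma_k$. The differences $\theta_k-\theta_{k+1}$ are non-negative, and (11) with $N=A$ gives (12). ∎

### 5.3 Local counts under heavy tails

**Lemma 5.3.1.** *Assume (5) with $\varsigma\ge\mu$, and let $\delta:=\alpha\min\{\sqrt{\varsigma\mu},\mu/q\}$. On $\mathcal E$, for all $k$,*
$$L_k\le C\big(\alpha p+n\delta J_{n\varsigma}(k)\big).$$

*Proof.* Let $F_*:=\min(F,1-F)$. We first show that
$$f\le C\big(q+(F_*/\varsigma)^{3/4}\big).\tag{13}$$
Fix $t\ge0$, and set $l:=1/(1+t)$ and $Q:=\min\{1,\varsigma^{-1}\int_t^{t+1}G\}$. On $[t,t+l]$ we have $\phi\ge\phi(t)/3$. Since $G$ is non-increasing, $\int_t^{t+l}G\ge l\int_t^{t+1}G$. Hence $F(-t)\ge\varsigma\,l\,\phi(t)Q/3$. The function $\phi(t)^{1/4}(1+t)^{3/4}$ is bounded, so (5) gives
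$$\phi(t)G(t)\le q+\phi(t)Q\le q+C\big(l\phi(t)Q\big)^{3/4}\le q+C\big(F(-t)/\varsigma\big)^{3/4}.$$
This proves (13) on the negative half-line, where $F\le1/2$.

For $t>0$, use the same display at zero, where $G(0)=1$. It gives $f(t)\le2\phi(0)\le C(q+(F(t)/\varsigma)^{3/4})$. Also $1-F(t)\ge\int_t^\infty\phi\ge l\phi(t)/3$, so $f(t)\le2\phi(t)\le C(1-F(t))^{3/4}$. As $\varsigma\le1$, (13) follows.

Now let $m(u):=F(v_k+u\delta)-F(v_k-u\delta)$. On the interval in question, $F_*\le F_*(v_k)+m(u)$. Integrating (13) over it gives
$$m(u)\le Cu\delta\big(q+(F_*(v_k)/\varsigma)^{3/4}+(m(u)/\varsigma)^{3/4}\big).$$
By Young's inequality, this implies
$$m(u)\le C\big(u\delta q+u\delta(F_*(v_k)/\varsigma)^{3/4}+u^4\delta^4/\varsigma^3\big).$$
Applying (E1) to the two half-lines at $v_k$ shows that $nF_*(v_k)\le2(k'+\alpha p)$. The integral formula in (7) and (E1) then yield
$$L_k\le\alpha p+C\Big(n\delta q+\frac{n\delta^4}{\varsigma^3}+n\delta\Big(\frac\mu\varsigma\Big)^{3/4}+n\delta\Big(\frac{k'}{n\varsigma}\Big)^{3/4}\Big).$$
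Each of the first three terms in the bracket is at most $\alpha p$, by the choice of $\delta$ and because $\mu\le\varsigma$. This proves the claim for $k'\le n\varsigma$. For $k'>n\varsigma$, it follows from (7). ∎

## 6 Proofs of the main theorems

### 6.1 The lower bound for monotone directions

*Proof of Theorem 2.2.1.* We work on $\mathcal E$ and apply (12) in three ways. In each case $\delta\le\sqrt\mu$.

1. Take $\mathcal K=\mathcal M\cap S^{n-1}$ and $\delta=\alpha\mu$. By (7), we may use $A=5\alpha p$ and $B_k=0$.

2. For $N\in\{1,\dots,n\}$, take $\mathcal K=\{\theta\in\mathcal M\cap S^{n-1}:\|\theta\|_\infty\le N^{-1/2}\}$ and $\delta=\alpha\sqrt{pN}/n$. By (7), we may use $A=\alpha p$ and $B_k=4n\delta$. The sum in (12) is $4n\delta(\theta_1-\theta_n)\le8\alpha\sqrt p$.

3. Under (5) with $\varsigma\ge\mu$, take $\mathcal K=\mathcal M\cap S^{n-1}$ and $\delta$ as in Lemma 5.3.1. We may use $A=C\alpha p$ and $B_k=Cn\delta J_{n\varsigma}(k)$. By (11), the sum in (12) is at most $Cn\delta/\sqrt{n\varsigma}\le C\alpha\sqrt p$.

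In all cases $\rho(\mathcal K,\delta)\le C\sqrt{\alpha p}$. Fix $\alpha$ so that this is at most $\sqrt p/10$. Then apply Lemma 5.1.1 to these at most $n+2$ pairs $(\mathcal K,\delta)$, with a union bound.

Part (i) follows from the first case and from the second with $N=\lfloor\|\psi\|^2/\|\psi\|_\infty^2\rfloor$. Part (ii) follows from the third case if $\varsigma\ge\mu$, and from the first if $\varsigma<\mu$. ∎

### 6.2 Logistic regression

*Proof of Theorem 2.1.1.* We work on $\mathcal E$ and on the event of Theorem 2.2.1(i). Neither depends on $M$. Let $\ell(t):=\log(1+\exp(-t))$ and $R(\gamma):=\sum_i\ell(z_i^T\gamma)$. Write
$$\hat\beta=(a,h),\qquad D:=\|\hat\beta-\beta^*\|,\qquad s:=\bar\sigma+1/M+\mu.$$
Then $1-a=D^2/2$ and $\|h\|\le D$. Almost surely $\hat\gamma\neq0$, because $\sum_iz_i\ne0$. By Lemma 3.2.1, $\hat\beta\in\mathcal D$ with weights $\psi_i=1/(1+\exp(z_i^T\hat\gamma))\in(0,1)$.

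If $\delta\le1/\hat\tau$, the indices in (E4) have $z_i^T\hat\gamma\le1/2$. Therefore
$$\#\{i:v_i\ge\delta/4,\ \psi_i\ge1/3\}\ge c_1n\delta\qquad\text{if }C_1\mu\le\delta\le\min(1,1/\hat\tau).\tag{14}$$
In Steps 1–3 we assume $M\ge C_0$, so that $s$ is small.

*Step 1: $1/\hat\tau\lesssim s$.* This is clear if $\hat\tau=M$. Otherwise the gradient of $R$ vanishes at $\hat\gamma$, so $\sum_i\psi_iv_i=0$. Let $\delta:=C(\bar\sigma+\mu)\le1$ with $C$ large. If $\hat\tau\le1/\delta$, then (14) gives
$$\sum_i\psi_iv_i\ge c_1n\delta^2/12-n\bar\sigma^2>0,$$
a contradiction. So $1/\hat\tau\lesssim s$, and in particular $\hat\tau\ge2$.

*Step 2: $D\lesssim\sqrt{s\mu}$.* We may assume $D\ge2C_1\mu$. Put $\theta_i:=1/(1+\exp(\hat\tau v_i))$. Then $\theta\in\mathcal M$, and by (7), (8) and Step 1,
$$\|\theta\|^2\le N_-+\sum_i\exp(-\hat\tau|v_i|)\lesssim ns.$$
Let $m_i:=\hat\tau v_i$ and $\hat m_i:=z_i^T\hat\gamma$. Since $\hat\tau\beta^*$ is feasible, Taylor's formula gives
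$$0\ge R(\hat\gamma)-R(\hat\tau\beta^*)=\frac{\hat\tau D^2}2\langle\theta,v\rangle-\hat\tau\langle W^T\theta,h\rangle+\sum_i\Delta_i,\tag{15}$$
where $\Delta_i:=\int_{\hat m_i}^{m_i}(u-\hat m_i)\ell''(u)\,du\ge0$.

Consider the indices supplied by (E4) for $\delta:=\max(D/2,1/\hat\tau)$. We use that $\ell''\ge c$ on $[-1,1]$, and that $\|h\|\ge D/2$ if $a\ge0$.

- Suppose that $\hat\tau D\le2$. Then $D\le1$, so $a\ge0$. We have $m_i\in[1/4,1/2]$ and $\hat m_i\le m_i-\hat\tau D/2$. Hence $\Delta_i\gtrsim(\hat\tau D)^2$.
- Suppose that $\hat\tau D>2$. If $a\ge0$, then $z_i^T\hat\beta\le D/4-D/2$. If $a<0$, then $z_i^T\hat\beta\le-|a|D/8-\|h\|\le-D/8$. In both cases $\hat m_i\le-\hat\tau D/8\le-1/4$, while $m_i>0$. Integrating over $[-1/8,0]$ gives $\Delta_i\gtrsim\hat\tau D$.

So $\Delta_i\gtrsim\hat\tau D^2/\delta$ for at least $c_1n\delta$ indices. Insert this in (15), together with $\langle\theta,v\rangle\ge-n\bar\sigma^2$ and (E3). We obtain
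$$cnD^2\le n\bar\sigma^2D^2/2+CD\sqrt{pns}.$$
Since $\bar\sigma$ is small, $D\lesssim\sqrt{s\mu}$.

*Step 3: $s\lesssim1/\hat\tau+\mu$.* Let $C_2$ be a large constant. If $\bar\sigma\le C_2(\mu+1/M)$, the claim follows from $\hat\tau\le M$.

Otherwise $\beta^*/\bar\sigma$ is feasible, and $N_-\le4n\bar\sigma$ by (8). Step 2 gives $D\lesssim\sqrt{\bar\sigma\mu}$, and so $a\ge1/2$. From $\ell(t)\le t_-+\exp(-|t|)$ and (7), we get $R(\beta^*/\bar\sigma)\le6n\bar\sigma$. On the other hand, $\ell(t)\ge t_-$, and the indicator vector of $\{i:v_i<0\}$ lies in $\mathcal M$. By (E3),
$$R(\hat\gamma)\ge-\hat\tau\sum_{v_i<0}z_i^T\hat\beta\ge\hat\tau\big(an\bar\sigma^2-2D\sqrt{pN_-}\big)\ge\hat\tau n\bar\sigma\big(\bar\sigma/2-C\mu\big).$$
For $C_2$ large, the right side is at least $\hat\tau n\bar\sigma^2/4$. Thus $\hat\tau\le24/\bar\sigma$, which proves the claim.

*Step 4: the lower bound.* Let $M>0$ be arbitrary, and put $\delta:=\min(1,1/\hat\tau)$. If $\delta\ge C_1\mu$, then (14) gives $\|\psi\|^2/\|\psi\|_\infty^2\gtrsim n\delta$. Theorem 2.2.1(i) then yields
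$$D\gtrsim\sqrt{(\delta+\mu)\mu}.$$
If $\delta<C_1\mu$, the same bound follows from $D\gtrsim\mu$. For $M\ge C_0$, Step 3 turns it into $D\gtrsim\sqrt{s\mu}$. For $M<C_0$ we have $\delta\ge1/C_0$, so $D\gtrsim\sqrt\mu$. ∎

### 6.3 The linear program

*Proof of Theorem 2.2.2.* On $\mathcal E$, the mean margin $\bar v=n^{-1}\sum_i|v_i|-2\bar\sigma^2$ is at least $1/4$. Put $\lambda:=\bar\sigma^2/\bar v$ and
$$H(\gamma):=\sum_i\big((z_i^T\gamma)_--\lambda z_i^T\gamma\big).$$
This function is convex and positively homogeneous, and $H(\beta^*)=0$. Since $\beta^*/\bar v$ is feasible for (6), every solution $\tilde\gamma$ has $H(\tilde\gamma)\le0$.

Let $\theta_i:=1\{v_i<0\}+\lambda$. Then $\theta\in\mathcal M$, and (8) gives $\|\theta\|\le\sqrt{N_-}+\lambda\sqrt n\le7\sqrt{N_-}$. For $\|h\|=r\in[C_1\mu,1]$, we use (E3), and (E4) with $\delta=r$, to get
$$H\big((1,h)\big)\ge\sum_{v_i>0}(v_i+w_i^Th)_--\langle W^T\theta,h\rangle\ge\frac{c_1nr^2}2-14r\sqrt{pN_-}.$$
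By (8), this is positive for $r:=C\sqrt{(\sigma_1+\mu)\mu}$ with $C$ large. Under (A), this $r$ lies in $[C_1\mu,1]$.

The convex cone $\{H\le0\}$ thus contains the segment from $\beta^*$ to $\tilde\gamma$, but no positive multiple of any $(1,h)$ with $\|h\|=r$. The segment avoids zero, because $\sum_iz_i^T\gamma>0$ at both ends. By continuity, its angle with $\beta^*$ stays below $\arctan r$. Hence $\|\tilde\beta-\beta^*\|\le r$. ∎

### 6.4 The non-convex estimator

*Proof of Proposition 2.3.1.* Under (A), $\sigma_0\le2\sigma_1\le1$. For a large constant $C_3$, set
$$r_j:=0.98^j,\qquad b_j:=\max(r_j,\sigma_0),\qquad n_j:=\lceil C_3\,p\,b_j/r_j^2\rceil.$$
Let $\beta_0$ be the direction of the average of the first $\lceil C_3p\rceil$ vectors $z_i$. Given $\beta_j$, let $\bar\xi_j$ be the average, over $n_j$ fresh observations, of
$$\xi:=\exp\Big(-\frac{(x^T\beta_j)^2}{2b_j^2}\Big)\,y\,(I-\beta_j\beta_j^T)x.$$
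Let $\beta_{j+1}$ be the direction of $\beta_j+\bar\xi_j$. We return $\check\beta:=\beta_J$, where $J$ is the first stage at which too few observations remain. We show by induction that $\|\beta_j-\beta^*\|\le r_j$.

We use the following consequence of Bernstein's inequality and a $1/2$-net of the sphere. Suppose that a random vector $Z\in\mathbb R^p$ satisfies $\mathbb E|u^TZ|^k\le b\,k!$ for all unit vectors $u$ and all $k\ge2$. Then, with probability at least $1-\exp(-p)$, an average of $m$ independent copies is within $C(\sqrt{bp/m}+p/m)$ of $\mathbb EZ$.

The vector $yx$ satisfies this condition with $b=1$. Its mean is $2\mathbb E\phi(e)\,\beta^*$, which has length at least $\phi(1)$. So $\|\beta_0-\beta^*\|\le1$. Given $\beta_j$, the vector $\xi$ satisfies the condition with $b=b_j$. So $\|\bar\xi_j-\mathbb E\xi\|\le0.01r_j$.

To compute $\mathbb E\xi$, write $\beta^*=a\beta_j+h$ with $h\perp\beta_j$. Set $\tilde b:=b_j/\sqrt{1+b_j^2}$ and $\zeta:=(\|h\|^2+a^2\tilde b^2)^{1/2}$. If $h\ne0$, integrating first along $h$ and then along $\beta_j$ gives
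$$\mathbb E\xi=\frac{2h}{\|h\|}\,\mathbb E\Big[\exp\Big(-\frac{g_1^2}{2b_j^2}\Big)\phi\Big(\frac{ag_1+e}{\|h\|}\Big)\Big]=\kappa h,\qquad\kappa:=\frac{2\tilde b}\zeta\,\mathbb E\phi(e/\zeta).$$
The identity $\mathbb E\xi=\kappa h$ also holds for $h=0$.

Let $D:=\|\beta_j-\beta^*\|\le r_j$. Then $\sigma_0/\sqrt2\le\tilde b\le\zeta\le\sqrt3\,\tilde b$. Consequently $1\ge\kappa\ge\phi(\sqrt2)/\sqrt3\ge1/12$. Also $\|h\|^2\ge3D^2/4$, because $D\le1$. Hence
$$\|\beta_j+\mathbb E\xi-\beta^*\|^2=(1-a)^2+(1-\kappa)^2\|h\|^2\le D^2-\kappa\|h\|^2\le(0.97r_j)^2.$$
The vector $\beta_j+\bar\xi_j$ has length at least one. Normalizing it is therefore a projection onto the unit ball, which cannot increase its distance to $\beta^*$. This completes the induction.

There are $O(\log n)$ stages, so all of them succeed with high probability. Summing the geometric series in the stopping rule gives $n\lesssim p(1/r_J+\sigma_0/r_J^2)$. That is, $r_J\lesssim\mu+\sqrt{\sigma_0\mu}$. ∎

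### 6.5 The moment conditions

*Proof of Theorem 2.3.1.* By dominated convergence, $\sigma_1\to0$ as $\sigma\to0$. So (A) holds once $K$ is large. We have $\sigma_2\le\sigma(\mathbb E\epsilon^2)^{1/2}$ and $\sigma_1\le\sigma\mathbb E|\epsilon|$, and $\sigma_0$ is a fixed multiple of $\sigma$. The positive statements now follow from Theorem 2.1.1 with (3), from Theorem 2.2.2 with Lemma 3.2.1, and from Proposition 2.3.1.

For the negative statements, fix any $K$, and let $n\to\infty$ with $p=\lceil\sqrt n\rceil$.

Suppose that $\mathbb E\epsilon^2=\infty$. Then
$$\sigma_2^2/\sigma^2=\mathbb E\min(\epsilon^2,\sigma^{-2})\to\infty\quad\text{as }\sigma\to0.$$
For fixed small $\sigma$, Theorem 2.1.1 and (3) show that, with probability tending to one, every $M$ gives an error of at least $c\sqrt{\sigma_2\mu}$. Choose $\sigma\le1/K$ so small that $c\sqrt{\sigma_2}>2K\sqrt\sigma$. The error then exceeds $K(\sqrt{\sigma\mu}+\mu)$ as soon as $\mu\le\sigma$.

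Suppose that $\mathbb E|\epsilon|=\infty$. Take $\sigma:=\mu\to0$, so that the probit rate equals $2\mu$ and $\sigma_1/\sigma\to\infty$. Fix $q\in(0,1)$, and choose $t_q$ with $\mathbb P(|\epsilon|\ge t_q)\le q$. For $t\ge\sigma t_q$, we have $G(t)\le q$. For $t<\sigma t_q$ and $n$ large,
$$\int_t^{t+1}G\ge\sigma_1-\sigma t_q\ge\sigma/q^2.$$
So (5) holds with $\varsigma=\sigma/q^2$. By Theorem 2.2.1(ii), with probability tending to one, every element of $\mathcal D$ has an error of at least $c\mu/q$. For $q<c/(2K)$, this exceeds $K$ times the probit rate. ∎
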